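# Maximum Persistency with a Margin in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the removal of provably non-optimal labels from a discrete energy minimization problem. Shekhovtsov showed that a linear program finds the largest set of labels removable by a subset-to-one map that is improving on a given relaxation. That method and its later iterative form owe their maximality to exact solutions of linear programs posed on the whole problem.

We replace the linear program by deterministic message passing. Let $N$ be the total size of the cost tables and $W$ a bound on the range of each table. For the basic LP relaxation our algorithm runs in time $(W/\varepsilon)^2N\log^{O(1)}N$. It returns a certified strictly improving map that removes every label removed by the $\varepsilon$-perturbed linear program. The hypergraph, the order of the terms and the number of labels are arbitrary. The same bound holds for all local relaxations of bounded degree and order. Two runs reduce the exact weak and strict problems to the labels whose status changes under a perturbation of $\pm\varepsilon$. We also show that homogeneous linear feasibility reduces to the exact strict problem in linear time.

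## 1. Introduction

Many tasks in vision, machine learning and constraint programming come down to minimizing an energy $E_f(x)=\sum_C f_C(x_C)$ over discrete labelings. The problem is NP-hard, but one can often prove that many labels are not needed in an optimal solution and remove them before any search begins. Such a guarantee is called *persistency*.

A general way to obtain it is to exhibit a map of labelings that never increases the energy. Labels outside the image of the map can then be dropped. Shekhovtsov [1] tests this property on a linear programming (LP) relaxation and asks for the map that passes the test and removes the most labels. His main theorem solves this *maximum persistency* problem in polynomial time for *subset-to-one* maps, which replace some labels by those of a given test labeling. The solution is a linear program at least as large as the relaxation itself. This is expensive for a preprocessing step, and [1] calls for faster methods that are approximately maximal.

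The difficulty is that maximality does not follow from an approximate optimum of the relaxation. A small error in the objective controls the nodes only on average. The improving property, however, can fail because of a single label. Keeping that label may force us to keep another, and such a chain can run through the whole instance.

**Related Work.** Classical sources of persistency are roof duality [5] and dead-end elimination [6]. Kovtun [7] used auxiliary submodular problems for multilabel energies, and Kolmogorov [8] used bisubmodular relaxations for higher order binary energies. Maximum persistency was solved for pairwise models in [2] and for higher order models in [1].

The closest later work is that of Shekhovtsov, Swoboda and Savchynskyy [3], which extends the pruning method of [4]. It starts from the map that eliminates everything and shrinks it, solving one relaxation per step. With exact solutions it finds the maximum strictly improving subset-to-one map. With approximate dual solvers it remains sound and is fast in practice, but may lose maximality. Convergence rates for message passing bound the error in the objective [11], or the time to recover a complete solution when the relaxation is tight [10]. They do not address maximum persistency. Průša and Werner [12] showed that solving the relaxation exactly is as hard as general linear programming.

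Our algorithm uses several known ideas. The pruning scheme comes from [3, 4]. The messages follow a subgradient rule, as in dual decomposition [9]. Their analysis is that of online gradient descent [13], with mini-batching to limit the number of changes (see [14]). The use of a margin to bound a number of rounds goes back to the perceptron [15]. Discarding a coordinate once its weight passes a threshold resembles rescaling methods for maximum support solutions [16].

**Contribution.** We reduce the cost of the main theorem of [1], for local relaxations, from a general linear program to nearly linear time at any fixed relative margin. The margin is the perturbation parameter already used in [1] for strong persistency. Specifically:

- one run of message passing eliminates every label that any subset-to-one map with margin $\varepsilon$ eliminates;
- two runs solve the exact weak and strict problems, up to a linear program on the borderline labels alone;
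- for the basic relaxation, a test labeling is found within the same time, so that all node-wise maps with margin $\varepsilon$ are covered in the binary case;
- for integer costs, the weak persistency of [1] is matched without any margin assumption or LP solver, in pseudo-polynomial time.

The main new step is Lemma 3.4. The messages attached to the labels eliminated by an unknown improving map can be analyzed separately from all other messages. The resulting bound is unaffected by pruning, so a single run serves the entire sequence of pruning steps.

**Outline.** §2 defines the problem and states the main theorem, and §3 gives the algorithms. §4 compares them with earlier methods. §5 discusses limitations, and Appendix A contains the longer proofs.

### 1.1. Notation

The bracket $[\![\cdot]\!]$ equals 1 if its argument is true and 0 otherwise. The symbol $\subset$ allows equality. In indices we write $s$ for $\{s\}$. Running times count arithmetic operations, comparisons and memory accesses.

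### 1.2. Energy Minimization

Let $(\mathcal V,\mathcal E)$ be a hypergraph whose hyperedges are non-empty and include all singletons. Node $s$ has a finite label set $\mathcal X_s$. Elements of $\mathcal X_C=\prod_{s\in C}\mathcal X_s$ are *configurations* of $C$, and elements of $\mathcal X_{\mathcal V}$ are *labelings*. A cost vector $f$ consists of tables $f_C\colon\mathcal X_C\to\mathbb Q$ and defines the energy $E_f(x)=\sum_{C\in\mathcal E}f_C(x_C)$. We put

$$N=\sum_{C\in\mathcal E}|\mathcal X_C|,\qquad d=\max_{C\in\mathcal E}|C|,\qquad \Delta_s=|\{C\in\mathcal E: s\in C\}|,\qquad \Delta=\max_s\Delta_s .$$

We call $N$ the *size* of the instance. Let $W>0$ be an upper bound on $\max f_C-\min f_C$ for all $C$. For counting purposes we assume that the input has $|\mathcal X_s|\ge2$. Then $2^d\le N$ and $\sum_{s\in C}|\mathcal X_s|\le|\mathcal X_C|$.

### 1.3. Local LP Relaxations

A *coupling structure* [17] is a set $\mathcal J$ of pairs $(D,C)$ of hyperedges with $D\subsetneq C$. We require it to contain all pairs $(\{s\},C)$ with $s\in C$ and $|C|\ge2$. The *local polytope* $\Lambda$ consists of the vectors $\mu=(\mu_C)_{C\in\mathcal E}$ such that each $\mu_C$ is a probability distribution on $\mathcal X_C$, and $\mu_D$ is the marginal of $\mu_C$ whenever $(D,C)\in\mathcal J$. A labeling $x$ gives a point $\delta(x)\in\Lambda$ with $\langle f,\delta(x)\rangle=E_f(x)$.

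If $\mathcal J$ contains only the required pairs, we obtain the *basic LP relaxation* (BLP). For pairwise energies this is the standard relaxation. Our bounds use the parameter

$$\kappa=\begin{cases}2&\text{for BLP},\\ 2^d\Delta&\text{for any other local relaxation.}\end{cases}$$

## 2. Maximum Persistency

### 2.1. Relaxed Improving Mapping

We recall the framework of [1]. A *map* $p$ is a family of idempotent functions $p_s\colon\mathcal X_s\to\mathcal X_s$, applied to configurations coordinate by coordinate. It *moves* $x_C$ if $p(x_C)\ne x_C$, and it *eliminates* the labels in

$$S(p)=\{(s,i): p_s(i)\ne i\}.$$

Let $[p]\mu$ consist of the images of the distributions $\mu_C$ under $p$, and let $f\circ p$ have the components $f_C(p(x_C))$. Then $\langle f\circ p,\mu\rangle=\langle f,[p]\mu\rangle$. Taking images commutes with taking marginals, so $[p]\Lambda\subset\Lambda$. By idempotency, $[p]\mu\ne\mu$ holds exactly when $\mu$ gives positive mass to a moved configuration.

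**Definition 2.1.** A map $p$ is *weakly $\Lambda$-improving* if $\langle f,[p]\mu\rangle\le\langle f,\mu\rangle$ for all $\mu\in\Lambda$. It is *strictly $\Lambda$-improving* if the inequality is strict whenever $[p]\mu\ne\mu$.

In the weak case some minimizer of $E_f$ avoids $S(p)$. In the strict case all minimizers do. The problems MAX-WI and MAX-SI ask for a weakly, respectively strictly, $\Lambda$-improving map in a given class with the largest $|S(p)|$. We use two classes.

- *Subset-to-one maps* $\mathcal P^{2,y}$. For a test labeling $y$, let $\mathcal U=\{(s,i): i\ne y_s\}$. Each $S\subset\mathcal U$ defines a map that sends $i$ to $y_s$ if $(s,i)\in S$ and fixes all other labels.
- *All-to-one maps* $\mathcal P^1$. Each $p_s$ is either a constant function or the identity. With two labels per node, this class contains all maps.

**Theorem 2.2** (Shekhovtsov [1, §2.7, §2.8, §3.1]). For a local relaxation and any $y$, each of MAX-WI and MAX-SI over $\mathcal P^{2,y}$ is solved by one linear program of polynomial size.

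As in [1], we call this program (L1).

### 2.2. Perturbation and Margin

**Definition 2.3.** A map $p$ has *margin* $\alpha\in\mathbb R$ if

$$\langle f,\mu-[p]\mu\rangle\ \ge\ \alpha\sum_{(s,i)\in S(p)}\Delta_s\,\mu_s(i)\qquad\text{for all }\mu\in\Lambda. \tag{1}$$

Let $e_C(x_C)=|\{s\in C: x_s=y_s\}|$. For $p\in\mathcal P^{2,y}$, the sum in (1) equals $\langle e,[p]\mu-\mu\rangle$. Hence $p$ has margin $\alpha$ if and only if it is weakly $\Lambda$-improving for $f+\alpha e$. This is the perturbation of [1, §2.8].

The margin measures robustness to errors in the data. A map with margin $\varepsilon>0$ stays improving when every table entry changes by at most $\varepsilon/2$. Conversely, a subset-to-one map that stays improving under all changes of at most $d\varepsilon$ has margin $\varepsilon$.

A composition of two maps from $\mathcal P^{2,y}$ eliminates the union of their sets, and composition preserves both improving properties. So each maximization problem has a unique solution, which eliminates everything that any feasible map does. Let $S_\alpha$ be the set eliminated by the solution of MAX-WI for $f+\alpha e$. Let $S^{\rm si}$ be the set eliminated by the solution of MAX-SI for $f$. The sets $S_\alpha$ shrink as $\alpha$ grows, and

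$$S_\varepsilon\subset S^{\rm si}\subset S_0\subset S_{-\varepsilon}\qquad(\varepsilon>0).$$

The method of [1] solves MAX-SI by computing $S_\varepsilon$ for a sufficiently small $\varepsilon$.

### 2.3. Main Result

Call a label *borderline* if it belongs to $S_{-\varepsilon}\setminus S_\varepsilon$. Let $N_\varepsilon\le N$ be the sum of $|\mathcal X_C|$ over the hyperedges that contain a node with a borderline label.

**Theorem 2.4.** Let $\Lambda$ be a local relaxation, let $0<\varepsilon\le W$, and put

$$\tau=d^3\kappa^6\,(W/\varepsilon)^2\,N\log^2N .$$

Each of the following takes deterministic time $O(\tau)$.

(a) Given $y$, finding a strictly $\Lambda$-improving map $q\in\mathcal P^{2,y}$ with $S(q)\supset S_\varepsilon$, together with a dual certificate of the improving property.

(b) Given $y$, and provided $\varepsilon\le W/d$, reducing exact MAX-WI or MAX-SI over $\mathcal P^{2,y}$ to one instance of the same problem of size at most $2N_\varepsilon$.

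(c) For BLP, finding a labeling $\hat y$ such that every $p\in\mathcal P^1$ with margin $\varepsilon$ belongs to $\mathcal P^{2,\hat y}$.

For pairwise energies, $\tau=O((W/\varepsilon)^2N\log^2N)$, whatever the degrees and the number of labels. The same is true for every local relaxation when $d$ and $\Delta$ are bounded. For BLP of arbitrary order, $\tau=O((W/\varepsilon)^2N\log^5N)$. The outputs are correct for every instance and every allowed $\varepsilon$.

## 3. Solution via Lazy Message Passing

### 3.1. Messages

Fix a labeling $y$. A *monomial on* $D$ is a function $\chi(x)=[\![x_B=b]\!]$, where $\emptyset\ne B\subset D$ and $b_s\ne y_s$ for all $s\in B$. The monomials on $D$ and the constant 1 form a basis of the functions on $\mathcal X_D$. Indeed, this is the tensor product of the corresponding bases for single nodes.

Let $\mathcal K$ be the set of triples $k=(D,C,\chi)$ with $(D,C)\in\mathcal J$ and $\chi$ a monomial on $D$. We call $D$ and $C$ the *ends* of $k$. A vector of *messages* $\theta\in\mathbb R^{\mathcal K}$ defines the reparametrization

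$$f^\theta_C(x_C)=f_C(x_C)+\sum_{k=(D,C,\chi)}\theta_k\,\chi(x_C)-\sum_{k=(C,H,\chi)}\theta_k\,\chi(x_C).$$

It satisfies $\langle f^\theta,\mu\rangle=\langle f,\mu\rangle$ on $\Lambda$. We shall use the counts

$$|\mathcal K|\le\kappa N,\qquad |\{(D,C,\chi)\in\mathcal K:\chi(x_C)=1\}|\le d\kappa\quad\text{for fixed }C,\ x_C. \tag{2}$$

For the first, there are fewer than $|\mathcal X_C|$ monomials on $C$. Each admits at most $\Delta$ choices of $D$, and at most one for BLP. For the second, there are at most $d\Delta$ choices of $D$, each with at most $2^d$ monomials equal to 1. For BLP these two numbers are $d$ and 1.

A *selection* $\mathbf x=(x^C)_{C\in\mathcal E}$ consists of one configuration per hyperedge. The configurations need not agree on common nodes. Put

$$f(\mathbf x)=\sum_Cf_C(x^C),\qquad a_k(\mathbf x)=\chi(x^C)-\chi(x^D)\quad\text{for }k=(D,C,\chi).$$

Then $f^\theta(\mathbf x)=f(\mathbf x)+\sum_k\theta_ka_k(\mathbf x)$. We write $p\mathbf x=(p(x^C))_{C\in\mathcal E}$.

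### 3.2. Properties

Call a map $p$ *compatible* if $p\in\mathcal P^{2,y}$, or if the relaxation is BLP and $p\in\mathcal P^1$. Let $\mathcal K_p$ be the set of $k\in\mathcal K$ whose monomial satisfies $\chi\circ p\ne\chi$.

For a compatible map, $\chi\circ p$ is constant whenever $k\in\mathcal K_p$. If $p\in\mathcal P^{2,y}$, then $\chi\circ p=0$ when $b$ contains a label of $S(p)$, and $\chi\circ p=\chi$ otherwise. In the other case, $\chi$ depends on one node, where $p$ is constant or the identity. Thus $a_k(p\mathbf x)$ is zero for $k\in\mathcal K_p$ and equals $a_k(\mathbf x)$ for all other $k$. It follows that

$$f^\theta(\mathbf x)-f^\theta(p\mathbf x)=f(\mathbf x)-f(p\mathbf x)+\sum_{k\in\mathcal K_p}\theta_ka_k(\mathbf x). \tag{3}$$

The next lemma is the component-wise characterization of [1, §3.1], written in the monomial basis.

**Lemma 3.1** (Localization). Let $p\in\mathcal P^{2,y}$. Suppose that $g\circ p=0$ and that $\langle g,\mu\rangle\ge0$ on $\Lambda$. Then $g^\theta\ge0$ for some $\theta$ that vanishes outside $\mathcal K_p$.

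We need a quantitative version, in which the messages are bounded independently of the number of nodes. Define a cost vector $h$, depending on $p$, by

$$h_C(x_C)=|\{s\in C:p_s(x_s)\ne x_s\}|\quad(|C|\ge2),\qquad h_s(i)=(\Delta_s+1)[\![p_s(i)\ne i]\!].$$

Then $h(\mathbf x)\ge1$ whenever $p\mathbf x\ne\mathbf x$, and

$$\langle h,\mu\rangle=2\sum_{(s,i)\in S(p)}\Delta_s\,\mu_s(i)\qquad(\mu\in\Lambda). \tag{4}$$

From now on, let

$$R=3d\kappa W,\qquad \eta=\frac{\varepsilon}{4\kappa},\qquad L=\Big\lceil\frac{4R^2}{\eta^2}\Big\rceil,\qquad M=NL .$$

**Lemma 3.2** (Bounded certificate). Let $p$ be compatible and have margin $\varepsilon$. There is $\theta^*\in[-R,R]^{\mathcal K_p}$ such that every selection $\mathbf x$ satisfies

$$f(\mathbf x)-f(p\mathbf x)+\sum_{k\in\mathcal K_p}\theta^*_ka_k(\mathbf x)\ \ge\ \frac\varepsilon2\,h(\mathbf x). \tag{5}$$

Every selection also satisfies

$$\sum_{k\in\mathcal K_p}|a_k(\mathbf x)|\le\kappa\,h(\mathbf x). \tag{6}$$

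### 3.3. Lazy Updates

Our algorithms proceed in *rounds*. In each round a selection $\mathbf x$ is chosen, and message $k$ receives the input $a_k(\mathbf x)\in\{-1,0,1\}$. Every message obeys the following rule.

> **Lazy rule.** Start at 0 and ignore zero inputs. Group the non-zero inputs into consecutive blocks $j=0,1,\dots$ of lengths $\ell_j=2^{\lfloor j/L\rfloor}$. When block $j$ is complete and its inputs sum to $A_j$, add $\eta A_j/\ell_j$ to the message and clip the result to $[-R,R]$.

**Lemma 3.3.** Let a message receive the inputs $a^1,\dots,a^T$, of which $n$ are non-zero. Let $\theta^t$ be its value at the start of round $t$. The message completes at most $L(1+\log_2(1+n/L))$ blocks, and

$$\sum_{t=1}^Ta^t(\theta^*-\theta^t)\le\eta\,(n+L/2)\qquad\text{for all }\theta^*\in[-R,R]. \tag{7}$$

The bound (7) depends on the number of non-zero inputs of this particular message, rather than on $T$. By (6), the messages in $\mathcal K_p$ receive such inputs only in rounds where the selection is moved by $p$. This gives the following estimate.

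**Lemma 3.4** (Few moved selections). Let $p$ be compatible and have margin $\varepsilon$. Suppose that, in each round $t\le T$, the selection $\mathbf x^t$ and the current messages $\theta^t$ satisfy

$$f^{\theta^t}(\mathbf x^t)\le f^{\theta^t}(p\mathbf x^t). \tag{8}$$

Then $p\mathbf x^t\ne\mathbf x^t$ in at most $M$ of these rounds.

*Proof.* By (8), the right-hand side of (3) is non-positive in round $t$. Subtracting it from the left-hand side of (5) gives

$$\frac\varepsilon2\,h(\mathbf x^t)\le\sum_{k\in\mathcal K_p}a_k(\mathbf x^t)\,(\theta^*_k-\theta^t_k).$$

Let $Q=\sum_{t\le T}h(\mathbf x^t)$. Sum over $t$, apply (7) to each $k\in\mathcal K_p$, and then use (6) and (2):

$$\frac\varepsilon2\,Q\ \le\ \eta\kappa Q+\frac{\eta L|\mathcal K|}2\ \le\ \frac\varepsilon4\,Q+\frac{\varepsilon NL}{8}.$$

Hence $Q\le M$. Every round with $p\mathbf x^t\ne\mathbf x^t$ contributes at least 1 to $Q$. ∎

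The lemma does not require the messages to converge, or the relaxation to be tight.

### 3.4. Pruning

**Algorithm 1** (Lazy pruning). Start with $S=\mathcal U$ and $\theta=0$. Give every configuration of every hyperedge a count, initially zero. Repeat the following round.

1. Let $q\in\mathcal P^{2,y}$ be the map with $S(q)=S$. Define the scores $\sigma_C(x_C)=f^\theta_C(x_C)-f^\theta_C(q(x_C))$.
2. For each $C$, consider the configurations that are moved by $q$ and have score at most 0. Let $x^C$ be one of least score, with ties broken in a fixed order. If there is none, let $x^C=y_C$.
3. If $x^C=y_C$ for all $C$, return $q$ and $\theta$.
4. Give the input $a_k(\mathbf x)$ to every message $k$.
5. For each $C$ with $x^C\ne y_C$, increase the count of $x^C$ by one. If it now exceeds $M$, remove all labels $(s,x^C_s)$, $s\in C$, from $S$.

The messages are never reset when $S$ shrinks.

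**Lemma 3.5.** Algorithm 1 stops after at most $N(M+1)$ complete rounds. The returned map $q$ is strictly $\Lambda$-improving and satisfies $S(q)\supset S_\varepsilon$.

*Proof.* Each complete round increases some count. A configuration whose count reaches $M+1$ is fixed by $q$ from then on, so its count does not grow again. This bounds the number of rounds.

On return, the score is positive on all configurations moved by $q$ and zero on the others. For $\mu\in\Lambda$ we have $[q]\mu\in\Lambda$, and therefore

$$\langle f,\mu-[q]\mu\rangle=\langle f^\theta,\mu-[q]\mu\rangle=\langle\sigma,\mu\rangle .$$

This is positive whenever $[q]\mu\ne\mu$. So $q$ is strictly $\Lambda$-improving, and $\theta$ certifies it.

Let $p\in\mathcal P^{2,y}$ be the map with $S(p)=S_\varepsilon$, which has margin $\varepsilon$. We show by induction that $S(p)\subset S$ throughout. This is true initially. Suppose it holds at the start of rounds $1,\dots,T$. In each of these rounds $q\circ p=q$. Moreover, $x^C$ minimizes $\sigma_C$ over all of $\mathcal X_C$, because configurations fixed by $q$ have score zero. Hence

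$$f^\theta_C(x^C)-f^\theta_C(p(x^C))=\sigma_C(x^C)-\sigma_C(p(x^C))\le0 .$$

Summing over $C$ gives (8). By Lemma 3.4, a configuration moved by $p$ has count at most $M$ after round $T$. A configuration whose count exceeds $M$ therefore contains no label of $S(p)$, and step 5 preserves the inclusion. ∎

### 3.5. Two-Phase Method

The same lemma also yields a test labeling.

**Algorithm 2** (Test labeling for BLP). Define the monomials from an arbitrary labeling $y$, and start with $\theta=0$. Perform $2M+1$ rounds, in each of which $x^C$ is the first minimizer of $f^\theta_C$ in a fixed order. For every node $s$, return a label $\hat y_s$ selected most often by the hyperedge $\{s\}$.

**Lemma 3.6.** Every $p\in\mathcal P^1$ with margin $\varepsilon$ for BLP belongs to $\mathcal P^{2,\hat y}$.

*Proof.* The map $p$ is compatible, and (8) holds in every round by the choice of the selection. By Lemma 3.4, the selection is fixed by $p$ in at least $M+1$ rounds. If $p_s$ is constant, its value is selected by $\{s\}$ in all these rounds, and so it equals $\hat y_s$. ∎

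Running Algorithm 1 with the test labeling $\hat y$ now gives a single strictly improving map that dominates all maps in $\mathcal P^1$ with margin $\varepsilon$.

### 3.6. Running Time

Executing the rounds one at a time would be slow. However, the block lengths grow geometrically, so each message changes only $O(L\log N)$ times. The selection stays constant until a message or the set $S$ changes. We can therefore jump directly from one change to the next.

**Lemma 3.7.** The outputs of Algorithms 1 and 2 can be computed in time $O(d\kappa^2LN\log^2N)$.

Since $L=O(d^2\kappa^4(W/\varepsilon)^2)$, this is $O(\tau)$. Together with Lemmas 3.5 and 3.6, it proves parts (a) and (c) of Theorem 2.4.

### 3.7. Exact Solution

Let $\varepsilon\le W/d$. Run Algorithm 1 on $f$ to obtain a map $q^-$. Run it again on $f-\varepsilon e$, whose tables have range at most $2W$, to obtain $q^+$. Put $S^\pm=S(q^\pm)$.

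A map in $\mathcal P^{2,y}$ has margin $\varepsilon$ for $f-\varepsilon e$ exactly when it is weakly $\Lambda$-improving for $f$. Lemma 3.5, applied to both runs, gives

$$S_\varepsilon\subset S^-\subset S^{\rm si}\subset S_0\subset S^+\subset S_{-\varepsilon}. \tag{9}$$

If $S^-=S^+$, both exact problems are solved. Otherwise only the labels in $Z=S^+\setminus S^-$ are undecided.

**Lemma 3.8.** Let $N_Z$ be the total size of the tables that contain a node with a label in $Z$. Each of MAX-WI and MAX-SI over $\mathcal P^{2,y}$ reduces, in time $O(d\kappa N)$, to an instance of the same problem of size at most $2N_Z$.

By (9), all labels in $Z$ are borderline. Hence $N_Z\le N_\varepsilon$, which proves part (b) of Theorem 2.4.

## 4. Comparison Theorems

Table 1 lists the methods for the class $\mathcal P^{2,y}$.

| Method | Work | Eliminated set |
|---|---|---|
| (L1) [1, 2] | one LP on the whole instance | $S_0$ or $S^{\rm si}$ |
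| Pruning, exact solver [3] | up to one LP per label | $S^{\rm si}$ |
| Pruning, approximate solver [3] | depends on the solver | a subset of $S^{\rm si}$ |
| Theorem 2.4(a) | $O(\tau)$, no LP | between $S_\varepsilon$ and $S^{\rm si}$ |
| Theorem 2.4(b) | $O(\tau)$, then (L1) on an instance of size at most $2N_\varepsilon$ | $S_0$ or $S^{\rm si}$ |

*Table 1. Work and guarantees for subset-to-one maps.*

### 4.1. The Linear Program (L1)

The following two consequences make no assumption about the margins of the instance.

**Corollary 4.1** (Integer costs). Let $f$ be integer, $W\ge1$ and $m=\sum_C|C|$. In time $O(d^3\kappa^6m^2W^2N\log^2N)$ one can find $q\in\mathcal P^{2,y}$ such that $S(q)\supset S_0$ and $E_f(q(x))\le E_f(x)$ for all labelings $x$.

*Proof.* Take $\varepsilon=1/(2m)$ and $q=q^+$. By (9), $S(q)\supset S_0$. The map $q$ has margin $-\varepsilon$, and $\sum_s\Delta_s=m$. So (1) with $\mu=\delta(x)$ gives $E_f(x)-E_f(q(x))\ge-1/2$. This difference is an integer and is therefore non-negative. ∎

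For a fixed hypergraph and cost range, this time is nearly linear in the size of the tables as the number of labels grows.

The second consequence is that, for most values of the perturbation, our reduction lowers the exponent of whichever exact solver is used. We suppress the dependence on the bit length of the costs.

**Corollary 4.2.** Fix $d$, $\kappa$, a bound $K$ on the number of labels per node, and $c,\rho\in(0,1)$. Suppose that MAX-WI over $\mathcal P^{2,y}$ can be solved in time $O(N^\gamma)$, where $\gamma>1$. Then, for every instance and all but a fraction $\rho$ of the values $\alpha\in[0,cW]$, the set $S_\alpha$ is computed exactly in time $O(N^{3\gamma/(\gamma+2)}\log^2N)$.

*Proof.* The tables of $f+\alpha e$ have range at most $(d+1)W$. Apply Theorem 2.4(b) to them with $\varepsilon=WN^{-(\gamma-1)/(\gamma+2)}$. This step takes the stated time.

A label is borderline for $f+\alpha e$ when it lies in $S_{\alpha-\varepsilon}\setminus S_{\alpha+\varepsilon}$. Since the sets are nested, this happens for a set of $\alpha$ of measure at most $2\varepsilon$. A hyperedge involves at most $dK$ labels, so the mean of $N_\varepsilon$ over $\alpha$ is at most $2\varepsilon dKN/(cW)$. By Markov's inequality, $N_\varepsilon=O(N^{3/(\gamma+2)})$ outside a fraction $\rho$ of the interval. The remaining instance is then solved in time $O(N^{3\gamma/(\gamma+2)})$. ∎

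The new exponent is smaller than $\gamma$, and it is below 2 whenever $\gamma<4$.

### 4.2. Iterative Pruning

Algorithm 1 of [3] starts with $S(q)=\mathcal U$. In each step it minimizes $\langle f-f\circ q,\mu\rangle$ over $\Lambda$ and removes from $S(q)$ all labels used by optimal solutions. It may need linearly many steps even when no label is borderline.

**Statement 4.3.** For every $n\ge2$ there is a pairwise energy on a chain of $n$ nodes, with at most four labels per node and $W=4$, on which this procedure solves at least $n$ linear programs, while $N_{1/4}=0$.

Theorem 2.4(b) solves these instances exactly in time $O(n\log^2n)$.

### 4.3. Methods with All-to-One Maps

According to [1, §4], the following methods produce BLP-improving maps in $\mathcal P^1$:

- roof duality;
- Kovtun's one-against-all method;
- the pruning method of Swoboda et al., in the pairwise case;
- relaxations by sums of bisubmodular functions on the same hypergraph.

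Whenever such a map has margin $\varepsilon$, the two-phase method of §3.5 eliminates all of its labels. No knowledge of the test labeling or the bisubmodular relaxation behind the map is needed.

### 4.4. General Linear Feasibility

Removing the margin from Theorem 2.4(a) altogether would give a nearly linear algorithm for deciding whether the origin lies in the convex hull of given integer vectors. The reduction adapts the gadgets of Průša and Werner [12].

**Theorem 4.4.** Let $A$ be an integer matrix, given by its non-zero entries in binary. In linear time one can construct a test labeling and a pairwise energy, with at most three labels per node and costs in $\{0,1\}$, such that $S^{\rm si}=\mathcal U$ for BLP if and only if the system $Az=0$, $z\ge0$ has only the zero solution.

## 5. Conclusions

For local relaxations, exact linear programming is needed in maximum persistency only for the borderline labels. All other labels are decided by two runs of lazy message passing. At a fixed relative margin these runs take nearly linear time for BLP, and for every local relaxation of bounded degree and order.

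### 5.1. Discussion

**Scope.** The formulation in [1] also treats non-local polytopes, subject to the requirement that the map preserve the polytope. Our results do not cover those. Part (c) of Theorem 2.4 is proved only for BLP, since with higher order couplings (3) can fail for maps in $\mathcal P^1$.

**Efficiency.** The results are worst-case bounds. The constant in $L$ is large, and we make no claim about speed in practice.

**Open Questions.** Can the factor $(W/\varepsilon)^2$ be reduced to $W/\varepsilon$? Can the dependence on the degree be removed for higher order couplings? Can a test labeling for such couplings be found in nearly linear time?

## Appendix A. Proofs

### A.1. Properties

**Proof of Lemma 3.1.** The minimum of $\langle g,\mu\rangle$ over $\Lambda$ is zero, and it is attained at $\delta(y)$. Since the monomials and the constant form a basis, $\Lambda$ is cut out of the product of simplices by the equations

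$$\sum_{x_C}\mu_C(x_C)\chi(x_C)=\sum_{x_D}\mu_D(x_D)\chi(x_D),\qquad (D,C,\chi)\in\mathcal K .$$

LP duality gives messages $\theta'$ with $\sum_C\min g^{\theta'}_C=0$.

For every labeling $x$ we have $\sum_Cg^{\theta'}_C(p(x_C))=E_g(p(x))=0$. So each $p(x_C)$ minimizes $g^{\theta'}_C$, and

$$g^{\theta'}_C(x_C)-g^{\theta'}_C(p(x_C))\ge0 .$$

Let $\theta$ agree with $\theta'$ on $\mathcal K_p$ and vanish elsewhere. We have $g\circ p=0$, while $\chi-\chi\circ p$ equals $\chi$ on $\mathcal K_p$ and zero elsewhere. Hence the displayed difference is $g^\theta_C(x_C)$. ∎

**Proof of Lemma 3.2.** We first prove (6).

For BLP, consider a pair $(\{s\},C)\in\mathcal J$. At most two of its messages have $a_k(\mathbf x)\ne0$. If $p_s$ fixes both $x^C_s$ and $x^s$, then $a_k(\mathbf x)=a_k(p\mathbf x)=0$ for all its messages in $\mathcal K_p$. Hence the left-hand side of (6) is at most

$$2\sum_{(\{s\},C)\in\mathcal J}\Big([\![p_s(x^C_s)\ne x^C_s]\!]+[\![p_s(x^s)\ne x^s]\!]\Big)\le2h(\mathbf x).$$

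For other relaxations, $p\in\mathcal P^{2,y}$. Since $|a_k(\mathbf x)|\le\chi(x^C)+\chi(x^D)$, it suffices to count pairs $(k,H)$ such that $k\in\mathcal K_p$, $H$ is an end of $k$, and $\chi(x^H)=1$. For such a pair, the node set $B$ of $\chi$ contains a node $s$ at which $x^H_s$ is moved. There are at most $h(\mathbf x)$ choices of $(H,s)$. The other end contains $s$, so it has at most $\Delta$ choices. There are at most $2^d$ choices of $B\subset H$. These choices determine $k$, and (6) follows.

For (5), put $g=f-f\circ p-\frac\varepsilon2h$. Then $g\circ p=0$ and $g\le W$. By (1) and (4), $\langle g,\mu\rangle\ge0$ on $\Lambda$. Inequality (5) says that $g^{\theta^*}(\mathbf x)\ge0$, with $\theta^*$ extended by zero. We distinguish three cases.

*Case 1: BLP and $p\in\mathcal P^{2,y}$.* Take $\theta$ from Lemma 3.1. Write $\theta_{sC}(i)$ for the message with index $(\{s\},C,[\![x_s=i]\!])$, and put $\theta_{sC}(y_s)=0$. The condition $g^\theta\ge0$ reads

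$$g_C(x_C)+\sum_{s\in C}\theta_{sC}(x_s)\ge0\quad(|C|\ge2),\qquad g_s(i)\ge\sum_{C\supsetneq\{s\}}\theta_{sC}(i).$$

Setting all coordinates but one to $y$ in the first inequality gives $\theta_{sC}(i)\ge-W$.

Replace each message by its minimum with $2dW$. The second inequality remains true. For the first, note that $g_C\ge-W-dW/2$. If one of its messages was lowered, its left-hand side is now at least

$$-W-dW/2+2dW-(d-1)W\ge0 .$$

Otherwise it is unchanged. We obtain $\theta^*$ with entries in $[-W,2dW]\subset[-R,R]$.

*Case 2: BLP and $p\in\mathcal P^1$.* Here $p\in\mathcal P^{2,y'}$ for $y'=p(y)$. Case 1, with $y'$ in place of $y$, gives functions $\theta'_{sC}\colon\mathcal X_s\to[-W,2dW]$ such that

$$g(\mathbf x)+\sum_{(\{s\},C)\in\mathcal J}\big(\theta'_{sC}(x^C_s)-\theta'_{sC}(x^s)\big)\ge0$$

for all selections. These functions vanish at nodes where $p_s$ is the identity. Put $\theta^*_{sC}(i)=\theta'_{sC}(i)-\theta'_{sC}(y_s)$. This leaves the displayed sum unchanged and defines messages for the monomials of $y$. They are supported on $\mathcal K_p$ and bounded by $(2d+1)W\le R$.

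*Case 3: any other local relaxation.* Take $\theta$ from Lemma 3.1 and put $\psi=g^\theta\ge0$. Fix a monomial $\chi=[\![x_B=b]\!]$ with $\chi\circ p=0$. Let $\mathcal E_B=\{C\in\mathcal E:C\supset B\}$, so that $|\mathcal E_B|\le\Delta$.

The messages $\theta_{(D,C,\chi)}$ form a real-valued flow on the graph with vertex set $\mathcal E_B$ and arcs from $\mathcal J$. Its net inflow $\beta_C$ at $C$ is the coefficient of $\chi$ in $\psi_C-g_C$. For $A\subset B$, let $z^A$ be the labeling equal to $b$ on $A$ and to $y$ elsewhere. Möbius inversion gives

$$\beta_C=\sum_{A\subset B}(-1)^{|B\setminus A|}\,(\psi_C-g_C)(z^A_C).$$

At most $d\Delta$ hyperedges meet $A$, and $g_C(y_C)=0$ for all $C$. Since $\psi\ge0$ and $g\le W$,

$$\sum_{C\in\mathcal E_B}\psi_C(z^A_C)\le E_\psi(z^A)=E_g(z^A)\le d\Delta W .$$

By (4), $E_h(z^A)\le2d\Delta$. Therefore

$$\sum_{C\in\mathcal E_B}|g_C(z^A_C)|\le\Delta W+\frac\varepsilon2E_h(z^A)\le2d\Delta W .$$

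It follows that $\sum_{C\in\mathcal E_B}|\beta_C|\le2^d\cdot3d\Delta W=R$.

The inflows sum to zero on each connected component, so the flow can be rerouted along a spanning forest with the same inflows. Up to sign, each forest arc then carries the sum of the $\beta_C$ on one of its sides. Its absolute value is at most $R$. Doing this for every such $\chi$ leaves $g^\theta$ unchanged and gives the required $\theta^*$. ∎

### A.2. Lazy Updates

**Proof of Lemma 3.3.** Let blocks $0,\dots,J-1$ be complete, and let block $J$ be the current, possibly empty, block. Put $r=\lfloor J/L\rfloor$. The complete blocks include $L$ blocks of each length $1,2,\dots,2^{r-1}$. Hence $n\ge L(2^r-1)$, which gives

$$\ell_J=2^r\le1+n/L .$$

Since $J<L(r+1)$, the first claim follows.

Let $\vartheta_j$ be the value of the message during block $j$, and let $A_j$ be the sum of the inputs received in that block. Define $\vartheta_{J+1}$ by applying the update formula to the incomplete block. Put $u_j=(\vartheta_j-\theta^*)^2\le4R^2$. Clipping does not increase the distance to $\theta^*$, so

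$$u_{j+1}\le u_j-\frac{2\eta A_j}{\ell_j}(\theta^*-\vartheta_j)+\frac{\eta^2A_j^2}{\ell_j^2}.$$

Using $|A_j|\le\ell_j$, we obtain

$$A_j(\theta^*-\vartheta_j)\le\frac{\ell_j}{2\eta}(u_j-u_{j+1})+\frac\eta2|A_j| .$$

The lengths are non-decreasing. Summation by parts therefore gives

$$\sum_{j=0}^J\ell_j(u_j-u_{j+1})\le4R^2\ell_J\le\eta^2(L+n).$$

As $\sum_j|A_j|\le n$, the left-hand side of (7) is at most $\frac\eta2(L+n)+\frac\eta2n$. ∎

### A.3. Running Time

**Proof of Lemma 3.7.** Both algorithms have $O(N^2L)$ rounds. By Lemma 3.3, every message completes at most $J=O(L\log N)$ blocks. All heaps below have size polynomial in $N$, so a heap operation costs $O(\log N)$.

We describe Algorithm 1. An *event* is the completion of a block, or a count reaching $M+1$. The selection can change only after a round that contains an event.

*Tables.* We store the tables $f^\theta_C$ and the image of every configuration under $q$. For each $C$, a heap holds the configurations moved by $q$, ordered by score and then by the tie-breaking order. Its top element determines $x^C$.

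A change of the message $(D,C,\chi)$ alters $f^\theta$ only on configurations of $C$ and $D$ with $\chi=1$. The same is true of the scores, because $\chi\circ q\le\chi$. We precompute these lists of configurations and their inverse lists. The list for $D$ is no longer than the list for $C$, so by (2) their total length is at most $2d\kappa N$. The precomputation costs $O(d^2\kappa N)$, and all message changes together cost $O(d\kappa NJ\log N)$.

Removing a label from $S$ affects only the configurations that contain it. Each configuration is affected at most $d$ times, so these updates cost $O(dN\log N)$ in total.

*Clocks.* Consider each hyperedge $D$ that is the smaller member of a pair in $\mathcal J$. For every monomial $\chi$ on $D$ and every $v\in\{0,1\}$, keep a *clock* $(D,\chi,v)$ that counts the rounds in which $\chi(x^D)=v$. We store whether the clock is running, the round in which it last started or stopped, and its reading at that time. It can then be read in constant time. The counts of configurations are stored in the same way.

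Attach the message $(D,C,\chi)$ to the clock $(D,\chi,1-\chi(x^C))$. While attached, the message receives a non-zero input exactly when this clock advances, and that input is always $2\chi(x^C)-1$. So the length and sum of its current block can be brought up to date in constant time. We also know the clock reading at which the block will be complete.

Each clock keeps its attached messages in a heap ordered by this reading. A global heap holds two kinds of entries:

- for each running clock with attached messages, the round in which its first block would be completed;
- for each $C$ with $x^C\ne y_C$, the round in which the count of $x^C$ would reach $M+1$.

*Simulation.* We jump to the earliest round in the global heap and process all its events. We then recompute $x^C$ for the hyperedges whose tables or scores were touched. The number of hyperedges with $x^C\ne y_C$ is maintained for the stopping test.

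When $x^C$ changes, at most $4\kappa$ clocks start or stop. By (2), at most $2d\kappa$ messages must be attached to a different clock. The change therefore costs $O(d\kappa\log N)$.

A completed block touches two hyperedges. All label removals together touch hyperedges at most $\sum_C\sum_{s\in C}|\mathcal X_s|\le N$ times. So there are $O(|\mathcal K|J+N)=O(\kappa NJ)$ events and changes of selection. The total time is $O(d\kappa^2NJ\log N)$, as claimed.

For Algorithm 2, the heap of $C$ holds all configurations, ordered by $f^\theta_C$. Counts cause no events, and the simulation stops after round $2M+1$. The same bound applies.

Finally, every message equals $0$ or $\pm R$, plus $\eta$ times a dyadic fraction with denominator $O(N^2)$. Thus the precision needed does not grow from one update to the next beyond $O(\log N)$ additional bits. ∎

### A.4. Exact Solution

**Proof of Lemma 3.8.** By (9), it suffices to consider maps $p\in\mathcal P^{2,y}$ with $S^-\subset S(p)\subset S^+$. We modify the instance in three steps. Each preserves the weak and the strict improving property of these maps.

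*Step 1: delete the labels in $S^-$.* The new polytope is the face $[q^-]\Lambda$ of $\Lambda$. If $p$ is improving on $\Lambda$, it is improving on this face. Conversely, let $\mu\in\Lambda$ and $\mu'=[q^-]\mu$. Since $p\circ q^-=p$,

$$\langle f,\mu-[p]\mu\rangle=\langle f,\mu-\mu'\rangle+\langle f,\mu'-[p]\mu'\rangle .$$

The first summand is non-negative, and it is positive unless $\mu=\mu'$. So both properties extend from the face to $\Lambda$. In the new instance, $S(p)\subset Z$.

*Step 2: delete the other terms.* Let $\mathcal E'$ consist of the hyperedges containing a node with a label in $Z$, together with the singletons of their nodes. Keep the pairs of $\mathcal J$ with both ends in $\mathcal E'$. This instance has size at most $2N_Z$.

The map $p$ acts as the identity on every hyperedge outside $\mathcal E'$. A point of the polytope of Step 1 restricts to a point of the new polytope. So both improving properties pass from the small instance to the large one.

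For the converse, put $g=f-f\circ p-\lambda h$ in the instance of Step 1. In the weak case take $\lambda=0$. In the strict case take $\lambda>0$ so small that $\langle g,\mu\rangle\ge0$ at every vertex of the polytope. This is possible because $\langle h,\mu\rangle>0$ exactly when $[p]\mu\ne\mu$.

Lemma 3.1 gives $g^\theta\ge0$ with $\theta$ supported on $\mathcal K_p$. Every monomial occurring in $\mathcal K_p$ involves a label of $Z$, so both ends of its message lie in $\mathcal E'$. The same messages are therefore available in the small instance. There they prove $\langle f,\mu-[p]\mu\rangle\ge\lambda\langle h,\mu\rangle$, which is the required property.

*Step 3: forbid the elimination of other labels.* For each remaining label $(s,i)\notin Z$ with $i\ne y_s$, lower $f_s(i)$ by $2\Delta W$. This does not change $f-f\circ p$ when $S(p)\subset Z$. The labeling obtained from $y$ by putting $i$ at $s$ now has lower energy than $y$. A subset-to-one map that eliminates $(s,i)$ sends this labeling to $y$, so it is not improving.

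The set eliminated by the solution of the final instance, together with $S^-$, is thus the set eliminated by the solution of the original one. The construction requires one pass through the tables and the coupling structure. ∎

### A.5. Comparison Results

**Proof of Statement 4.3.** Every node has the label 0, and $y=0$. The other labels are $u_1,\dots,u_{3n-2}$, where

$$u_{3s-2}=(s,a),\qquad u_{3s-1}=(s+1,b),\qquad u_{3s}=(s,c).$$

Consecutive labels in this list lie in adjacent nodes. Among any four consecutive labels, two lie in the same node. Give $u_1$ the unary cost $-1$ and every other $u_j$ the unary cost 3. Give each pair $(u_j,u_{j+1})$ the cost $-4$. All other costs are zero.

Suppose that $q$ eliminates exactly the labels $u_i$ with $i>j$, where $0\le j<3n-2$. Split the labels of $S(q)$ used by a labeling $x$ into maximal runs of consecutive indices. Each run has length $\ell\le3$. A run that does not start at $u_{j+1}$ contributes $3\ell-4(\ell-1)>0$ to $E_f(x)-E_f(q(x))$. It can be replaced by zeros, so it does not occur in a minimizer.

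The minimum is negative: the labeling that uses only $u_j$ and $u_{j+1}$, or only $u_1$ if $j=0$, gives $-1$. So every minimizer has exactly one run, starting at $u_{j+1}$. On a chain, $\Lambda$ is the convex hull of the points $\delta(x)$ [18]. Each step therefore removes the next one, two or three labels from $S(q)$, and at least $n$ steps are needed.

Now let $p\in\mathcal P^{2,y}$ be any map other than the identity, and let $u_{j+1}$ be the first label it eliminates. It increases the energy of the labeling just described by 1. Since $\Delta\le3$, it does not have margin $-1/4$. Thus $S_{-1/4}=\emptyset$ and $N_{1/4}=0$. ∎

**Proof of Theorem 4.4.** We first rewrite $Az=0$ as a system of equations

$$w=v_1+\dots+v_r,\qquad r\in\{0,1,2\},$$

in non-negative variables, with distinct variables in each equation. By repeatedly copying a variable and adding the copy to it, introduce the multiples $2^iz_j$ up to the largest bit length in column $j$. Write each non-zero row as an equality between two sums of such multiples, and introduce variables for the partial sums. Equate the two totals, or set the only total to zero if one side is empty.

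This system has linear size. Every new variable is a fixed non-negative linear combination of the $z_j$. So the system has a non-zero solution if and only if the original one does.

Create a node with labels $\{0,1\}$ for each variable. For an equation with $r=0$, set $f_w(1)=1$. For an equation with $r\ge1$, create a node $t$ with labels $\{0,\dots,r\}$ and pairwise costs

$$f_{tv_j}(x_t,x_{v_j})=\big[\!\big[\,x_{v_j}\ne[\![x_t=j]\!]\,\big]\!\big],\qquad f_{tw}(x_t,x_w)=\big[\!\big[\,x_w\ne[\![x_t\ne0]\!]\,\big]\!\big].$$

All other costs are zero, and $y=0$. Then $f\ge0$ and $E_f(y)=0$. Hence $S^{\rm si}=\mathcal U$ if and only if $\delta(y)$ is the only point of $\Lambda$ with cost zero.

At a point of cost zero, $\mu_{v_j}(1)=\mu_t(j)$ and $\mu_w(1)=\sum_{j\ge1}\mu_t(j)$, while $\mu_w(1)=0$ for equations with $r=0$. So the numbers $\mu_v(1)$ solve the system. If they all vanish, then $\mu=\delta(y)$.

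Conversely, scale a non-zero solution so that all its values are at most 1. Put $\mu_v(1)=v$ for each variable, and put $\mu_t(j)=v_j$ and $\mu_t(0)=1-w$ for each equation node. On each edge, let the label of the variable node be the function of $x_t$ that makes the cost zero. This defines a point of $\Lambda$ with cost zero that differs from $\delta(y)$. ∎

## References

[1] A. Shekhovtsov. Higher order maximum persistency and comparison theorems. *Computer Vision and Image Understanding* 143, 2016. arXiv:1505.00571.

[2] A. Shekhovtsov. Maximum persistency in energy minimization. *CVPR*, 2014. arXiv:1404.3653.

[3] A. Shekhovtsov, P. Swoboda, B. Savchynskyy. Maximum persistency via iterative relaxed inference in graphical models. *IEEE TPAMI* 40, 2018. arXiv:1508.07902.

[4] P. Swoboda, A. Shekhovtsov, J. H. Kappes, C. Schnörr, B. Savchynskyy. Partial optimality by pruning for MAP-inference with general graphical models. *IEEE TPAMI* 38, 2016. arXiv:1410.6641.

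[5] P. L. Hammer, P. Hansen, B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Mathematical Programming* 28, 1984.

[6] J. Desmet, M. De Maeyer, B. Hazes, I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature* 356, 1992.

[7] I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. *DAGM Symposium*, 2003.

[8] V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics* 160, 2012.

[9] N. Komodakis, N. Paragios, G. Tziritas. MRF energy minimization and beyond via dual decomposition. *IEEE TPAMI* 33, 2011.

[10] J. N. Lee, A. Pacchiano, M. I. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. *AISTATS*, 2020. arXiv:1907.01127.

[11] J. N. Lee, A. Pacchiano, P. Bartlett, M. I. Jordan. Accelerated message passing for entropy-regularized MAP inference. *ICML*, 2020. arXiv:2007.00699.

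[12] D. Průša, T. Werner. Universality of the local marginal polytope. *CVPR*, 2013.

[13] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[14] L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. *NeurIPS*, 2020. arXiv:1910.10873.

[15] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[16] D. Dadush, L. A. Végh, G. Zambelli. Rescaling algorithms for conic feasibility. *Mathematics of Operations Research* 45, 2020. arXiv:1611.06427.

[17] T. Werner. Revisiting the linear programming relaxation approach to Gibbs energy minimization and weighted constraint satisfaction. *IEEE TPAMI* 32, 2010.

[18] M. J. Wainwright, M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1, 2008.
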